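\documentclass[sigconf,nonacm]{acmart}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\e}{\mathbb{E}}

\begin{document}

\title{A Short Proof of the Convergence Bound for Cost and Age Aware Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In deadline based federated learning (FL), a parameter server averages the gradients that arrive within time $T$, and discards the round if fewer than $M$ of its $N$ clients have answered. Liyanaarachchi, Thilakarathna and Ulukus proved that the optimality gap of this scheme is $O(1/t)$ for smooth, strongly convex losses, and deduced a bound in terms of the average age of a client. We give a short, self-contained proof of their theorem, with the same learning rate and constants. We show that \emph{the mean square of the model error, once the error is divided by the learning rate, grows by at most a constant per round.} This takes one chain of inequalities, and the theorem follows by adding up the constants. No contraction recursion has to be derived or solved. The resulting bound is also sharper, as the effect of the initial error decays like $1/t^2$.
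\end{abstract}

\maketitle

\section{Introduction}
Federated learning (FL) \cite{McMahan} trains a shared model on data that stays with the clients. In each round, a parameter server (PS) sends out the model, collects gradients and takes a step along their average. Since slow clients can hold up a round, the PS often imposes a deadline $T$. Since an average of very few gradients is noisy, it may also require a quorum of $M$ answers.

This rule is analyzed in \cite{cafe} under the name of the $M$-client update (MCU) scheme. The main result there, \cite[Theorem~3]{cafe}, bounds the expected optimality gap in round $t$, and implies a bound proportional to the average age of a client at the PS. The proof introduces a noiseless copy of the update, estimates three terms client by client, and regroups them into a recursion with a time-varying contraction factor. The solution of that recursion is then quoted from \cite{li}.

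In this paper, we prove the same theorem directly. We divide the update by the learning rate \emph{before} squaring it, and we treat the clients of a round as a single nonnegative loss function. The second moment bound for the gradient of that function, with a square completed, is then the only estimate needed for a round. The whole proof is in Appendix~\ref{app:conv} and invokes no outside result.

Our contributions are as follows:
\begin{itemize}
\item We prove \cite[Theorem~3]{cafe} at full strength from one additive inequality. The proof has no auxiliary iterate, no use of Jensen's inequality over clients, no free parameters and no lemma on numerical sequences.
\item With no extra work, we improve the decay of the initial error from $1/t$ to $1/t^2$, and we use strong convexity only for the global loss.
\item We recover the age form of the bound, computing the average age from first moments alone.
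\end{itemize}

\section{Related Work}\label{sec:related}
Age of information \cite{kaul} was studied as a timeliness metric for FL in \cite{buyukates}. The MCU model, the age formula and the convergence bound below are due to \cite{cafe}, and we know of no other proof of that bound. The proof in \cite{cafe} follows the analysis of federated averaging in \cite{li}, which solves the recursion by induction. That method remains in use, for example in \cite{zmg}.

Short proofs are known for stochastic gradient descent (SGD) in general. \cite{lacoste} obtains the $O(1/t)$ rate under bounded second moments by weighting the recursion so that it telescopes. \cite{grimmer} and \cite{stich} extend this to second moments that grow with the optimality gap. \cite{gower} describes a random mini-batch by a randomly weighted loss. Second moment bounds derived from the minima of the individual losses appear in \cite{khaled,handbook}. We use these ideas, and each inequality in our proof is classical.

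The closest argument, and the simplest we know, is that of Stich \cite{stich}. His descent lemma is stated for learning rates up to $1/(2L)$, while the schedule of \cite{cafe} starts above that value, but his proof can be adapted. The adapted proof has three stages: verify the moment conditions that he assumes, derive a contraction recursion, and solve it with a lemma on weighted sums. The quadratic weights and the step $x(x-2)\leq(x-1)^2$ in that lemma correspond to our rescaling and our completed square. What we gain over this route is the removal of steps, rather than a new estimate. When the rescaling is done first, the second stage is a rearrangement of the first, and the third is a sum of equal constants.

\section{System Model}\label{sec:sys}
Client $k\in\{1,\dots,N\}$ has a differentiable loss $F_k:\mathbb{R}^d\to\mathbb{R}$, and the PS minimizes $F=\frac1N\sum_kF_k$. Fix $T>0$ and $1\leq M\leq N$. Rounds are numbered $t=1,2,\dots$, including failed ones, and each lasts time $T$. In round $t$, client $k$ computes a stochastic gradient $\nabla\tilde F_k(w_t)$ at the current model $w_t$. The response times are i.i.d.\ exponential with rate $\lambda>0$, and are independent of the past and of the stochastic gradients. Thus, the set $S_t$ of clients that meet the deadline contains each client independently with probability $p=1-\exp(-\lambda T)$.

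Let $a_k=1/|S_t|$ if $k\in S_t$ and $|S_t|\geq M$, and let $a_k=0$ otherwise; we suppress the dependence on $t$. The MCU scheme is
\begin{align}\label{eqn:update}
w_{t+1}=w_t-\eta_tg_t,\qquad g_t=\sum_{k=1}^Na_k\nabla\tilde F_k(w_t),
\end{align}
where $\eta_t$ is the learning rate. Conditioning on the number $n$ of other clients that respond, we see that each $a_k$ has mean
\begin{align}
\tilde S=\sum_{n=M-1}^{N-1}\frac{1}{n+1}\binom{N-1}{n}p^{n+1}(1-p)^{N-1-n}.
\end{align}
With $s=N\tilde S$, the weights therefore satisfy
\begin{align}\label{eqn:weights}
0\leq a_k\leq\frac1M,\qquad\sum_{k=1}^Na_k\leq1,\qquad\e[a_k]=\frac sN.
\end{align}

\section{Age Metric}
This section is needed only for Corollary~\ref{cor:age}. The age $\Delta_k(u)$ of client $k$ at time $u$ starts from a fixed finite value and grows at unit rate. It is reset to $T$ at the end of each round in which $a_k>0$. Such a round occurs with probability $\rho=p\Pr(\tilde n\geq M-1)>0$, where $\tilde n$ is binomial with parameters $N-1$ and $p$. The average age is $\e[\Delta_k]=\lim_{\tau\to\infty}\frac1\tau\int_0^\tau\e[\Delta_k(u)]\,du$.

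\begin{theorem}[{\cite[Theorem~2]{cafe}}]\label{thm:age}
Every client has average age $\e[\Delta_k]=T/2+T/\rho$.
\end{theorem}

\begin{proof}
The mean age $b_t$ at the start of round $t$ satisfies $b_{t+1}=T+(1-\rho)b_t$, so $b_t\to T/\rho$. Averaging over a round adds $T/2$.
\end{proof}

\section{Convergence Analysis}
We work under the four assumptions of \cite{cafe}, with $0<\mu\leq L$. We write $\e_t$ for expectation given the history before round $t$, which determines $w_t$.

\begin{assumption}\label{as:smooth}
Each $F_k$ is $L$-smooth, that is, for all $x,y$,
\begin{align}
F_k(y)\leq F_k(x)+\langle\nabla F_k(x),y-x\rangle+\tfrac L2\|y-x\|^2.
\end{align}
\end{assumption}

\begin{assumption}\label{as:convex}
Each $F_k$ is $\mu$-strongly convex, that is, for all $x,y$,
\begin{align}
F_k(y)\geq F_k(x)+\langle\nabla F_k(x),y-x\rangle+\tfrac\mu2\|y-x\|^2.
\end{align}
\end{assumption}

\begin{assumption}\label{as:noise}
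The noise $\xi_k=\nabla\tilde F_k(w_t)-\nabla F_k(w_t)$ satisfies $\e_t[\xi_k]=0$ and $\e_t\|\xi_k\|^2\leq\sigma^2$.
\end{assumption}

\begin{assumption}\label{as:ind}
Given the history, $\xi_k$ and $\xi_l$ are independent whenever $k\neq l$.
\end{assumption}

By averaging, $F$ is also $L$-smooth and $\mu$-strongly convex.

\begin{definition}
Let $w^*$ be the minimizer of $F$, and let $F^*=F(w^*)$ and $F_k^*=\inf F_k$. The heterogeneity is $\Gamma=F^*-\frac1N\sum_kF_k^*\geq0$. The initial error is $\varepsilon_1=\e\|w_1-w^*\|^2$.
\end{definition}

\begin{remark}
The square on the norm in Assumption~\ref{as:noise} is missing from the display in \cite{cafe}. This is a misprint, since the condition is described and used there as a variance bound. A first moment bound would allow $\e[F(w_2)]=\infty$.
\end{remark}

The learning rate in the next theorem is the one chosen in \cite[Appendix~A]{cafe}, written out explicitly.

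\begin{theorem}[{\cite[Theorem~3]{cafe}}]\label{thm:conv}
Let Assumptions~\ref{as:smooth}--\ref{as:ind} hold, and run the MCU scheme with $\eta_t=2/(2L+s\mu(t+1))$, where $s=N\tilde S$. Then, for every $t\geq1$,
\begin{align}\label{eqn:main}
\e[F(w_t)]-F^*\leq\frac{L}{2L+s\mu t}\left(\frac{4L\Gamma+\frac{2\sigma^2}{M}}{\mu}+(L+s\mu)\varepsilon_1\right).
\end{align}
\end{theorem}

We prove Theorem~\ref{thm:conv}, by way of the sharper bound \eqref{eqn:sharp}, in Appendix~\ref{app:conv}. The age bound of \cite{cafe} follows from it.

\begin{corollary}\label{cor:age}
In the setting of Theorem~\ref{thm:conv}, for every $t\geq1$,
\begin{align}
\e[F(w_t)]-F^*\leq\frac{K}{\rho t}\leq K\,\frac{\e[\Delta_k]}{Tt},
\end{align}
where $K=\frac L\mu\big(\frac{4L\Gamma+2\sigma^2/M}{\mu}+(L+\mu)\varepsilon_1\big)$.
\end{corollary}

\begin{proof}
The sum $\sum_ka_k$ is the indicator of $\{|S_t|\geq M\}$, so $s$ is the probability that a round succeeds. Hence, $\rho\leq s\leq1$, and the right side of \eqref{eqn:main} is at most $K/(\rho t)$. Theorem~\ref{thm:age} gives $1/\rho\leq\e[\Delta_k]/T$.
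\end{proof}

\begin{remark}
The proof of Theorem~\ref{thm:conv} uses strong convexity only for $F$. The local losses may be nonconvex, provided that they are $L$-smooth and bounded below. Likewise, the law of the weights enters only through \eqref{eqn:weights}. The theorem therefore holds for any weights that satisfy \eqref{eqn:weights} and are independent of the history and the noise, even if the clients' responses are correlated.
\end{remark}

\section{Conclusion}
We have derived the convergence bound of the MCU scheme from one fact: the mean square of the rescaled model error grows by at most $s(2L\Gamma+\sigma^2/M)$ per round. The scale grows linearly in $t$, so undoing it gives the $1/t$ rate. The deadline enters only through the success probability $s$, and the age bound follows because $1/s\leq\e[\Delta_k]/T$.

\appendix
\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}
Let
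\begin{align*}
C=2L\Gamma+\frac{\sigma^2}{M},\qquad h_t=L+\frac{s\mu t}{2},\qquad z_t=h_t(w_t-w^*).
\end{align*}
Fix a round $t$, and write $v=w_t-w^*$ and $h=h_{t+1}=1/\eta_t$. The update \eqref{eqn:update} then reads $z_{t+1}=hv-g_t$.

Consider the loss of this round, $f=\sum_ka_k(F_k-F_k^*)$. By \eqref{eqn:weights}, it is nonnegative and $L$-smooth, and its mean is $s(F-F^*+\Gamma)$. In particular,
\begin{align}\label{eqn:self}
0\leq f\big(w_t-\tfrac1L\nabla f(w_t)\big)\leq f(w_t)-\tfrac1{2L}\|\nabla f(w_t)\|^2.
\end{align}
Given the history and $S_t$, Assumptions~\ref{as:noise} and~\ref{as:ind} show that $g_t$ has mean $\nabla f(w_t)$ and variance at most $\sigma^2\sum_ka_k^2\leq\frac{\sigma^2}{M}\sum_ka_k$. Therefore, $\e_t[g_t]=s\nabla F(w_t)$ and, by \eqref{eqn:self},
\begin{align}
\e_t\|g_t\|^2&\leq2L\,\e_t[f(w_t)]+s\sigma^2/M\nonumber\\
&=2Ls\,(F(w_t)-F^*)+sC\nonumber\\
&\leq2h\langle v,\e_t[g_t]\rangle-s\mu h\|v\|^2+sC.\label{eqn:chain}
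\end{align}
The last line uses $L\leq h$ and strong convexity, in the form $0\leq F(w_t)-F^*\leq\langle v,\nabla F(w_t)\rangle-\frac\mu2\|v\|^2$.

Add $h^2\|v\|^2-2h\langle v,\e_t[g_t]\rangle$ to both ends of \eqref{eqn:chain}. The left side becomes $\e_t\|hv-g_t\|^2$. On the right side, the coefficient of $\|v\|^2$ is $h^2-s\mu h\leq(h-s\mu/2)^2=h_t^2$. Thus,
\begin{align}\label{eqn:key}
\e_t\|z_{t+1}\|^2\leq\|z_t\|^2+sC.
\end{align}

Taking expectations and adding over rounds gives $\e\|z_t\|^2\leq h_1^2\varepsilon_1+sC(t-1)$. Since $F$ is $L$-smooth and $\nabla F(w^*)=0$,
\begin{align}\label{eqn:sharp}
\e[F(w_t)]-F^*\leq\frac{L\,\e\|z_t\|^2}{2h_t^2}\leq\frac{L\big(h_1^2\varepsilon_1+sC(t-1)\big)}{2h_t^2}.
\end{align}
As $h_1\leq h_t$ and $s(t-1)\leq2h_t/\mu$, this is at most $\frac{L}{2h_t}\big(h_1\varepsilon_1+\frac{2C}{\mu}\big)$. Since $h_1\leq L+s\mu$, we obtain \eqref{eqn:main}.\hfill$\blacksquare$

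\begin{remark}
Just before its last step, the proof in \cite{cafe} has \eqref{eqn:main} with $t+1$ in place of $t$ in the denominator. This version also follows from \eqref{eqn:sharp}. Indeed, $sC(t-1)=\frac{2C}{\mu}(h_t-h_1)$, and $(h_t-h_1)h_{t+1}\leq h_t^2$ because $h_{t+1}\leq h_t+h_1$. Also, $h_1^2h_{t+1}\leq h_2h_t^2$ because $h_{t+1}/h_t\leq h_2/h_1$ and $h_1\leq h_t$. Finally, $h_2=L+s\mu$.
\end{remark}

\end{document}
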